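\documentclass[10pt,journal,twoside]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb, cite, booktabs, bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\pmark}{\mathcal{P}_{\text{mark}}}
\renewcommand{\vec}{\bm}

\begin{document}

\title{Log-Likelihood Decoders for Fingerprinting and Group Testing: Short Capacity Proofs and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the two main capacity claims that Laarhoven (2014) made for simple log-likelihood decoders, for binary codes and a coalition of known size $c$ using a symmetric memoryless attack.

When the attack is known, as in group testing, we prove his theorem with the same code length and threshold, obtaining both error bounds from one classical inequality.

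For unknown attacks under the marking assumption, he claimed that the interleaving decoder with arcsine biases achieves the simple capacity for large $c$. We show that this is false: for every large fixed $c$ and $n\to\infty$ users, length $2.02\,c^2\ln n$ is insufficient for every threshold. The claim becomes true after a small change to either the biases or the decoder, and the second change needs no cut-offs. Each corrected statement follows from one integration by parts, without a Gaussian approximation or a saddle-point analysis.
\end{abstract}

\section{Introduction}

\subsection{Fingerprinting}

\IEEEPARstart{A}{distributor} who hides a different code word in every copy of a file can trace a leaked copy to its owner. Several owners may respond by splicing their copies together. A fingerprinting code should expose these colluders, spare everyone else, and be as short as possible.

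\subsection{Group testing}

In group testing one looks for a few defective items by testing pools. The pools containing an item form its code word, and the test results depend only on the code words of the defectives. The defectives thus behave like colluders whose strategy is public.

\subsection{Model}

We use the model of~\cite{laarhoven14}, with $n$ users, of whom a known number $c$ collude. Information is measured in nats.

\subsubsection{Encoder}
Biases $P_1,\dots,P_\ell\in(0,1)$ are drawn independently from a distribution called the encoder. Given the biases, the bits $X_{j,i}$ are independent, and $X_{j,i}=1$ with probability $P_i$. User $j$ receives the word $\vec X_j$. The \emph{arcsine encoder} has density $1/(\pi\sqrt{p(1-p)})$ on all of $(0,1)$.

\subsubsection{Collusion channel}
Independently in each position, colluders who hold $Z=z$ ones output $Y=1$ with probability $\theta_z$, and $Y=0$ otherwise. The set $\pmark$ consists of the attacks $\vec\theta$ that obey the marking assumption $\theta_0=0$, $\theta_c=1$.

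\subsubsection{Decoder}
User $j$ is accused if the score $S_j=\sum_i g(X_{j,i},Y_i,P_i)$ is at least a threshold $\eta$. In the informed setting the score function $g$ may depend on $\vec\theta$. In the uninformed setting one scheme must handle all of $\pmark$.

The benchmark in the latter setting is the simple capacity~\cite{moulin08,huang12}
\[
C_c=\sup_{\text{encoders}}\ \min_{\vec\theta\in\pmark} I(X_1;Y|P),
\]
where $X_1$ is a colluder's bit. A scheme \emph{asymptotically achieves the simple capacity} if there are rates $R_c\sim C_c$ (as $c\to\infty$) with the following property. For each large fixed $c$ and every $\vec\theta\in\pmark$, the error probabilities vanish as $n\to\infty$ at a code length $\ell\sim(\ln n)/R_c$. The limit in $n$ is always taken first.

\subsection{Related work}

Tardos~\cite{tardos03} introduced arcsine biases with cut-offs and reached the optimal order $\ell=O(c^2\ln n)$. Moulin~\cite{moulin08} expressed the capacities as mutual information games, and the constant $2$ was identified by Amiri and Tardos~\cite{amiri09} and by Huang and Moulin~\cite{huang12}. Oosterwijk, \v{S}kori\'c and Doumen~\cite{oosterwijk13} derived a score function with this constant from a saddle point of a mean-to-deviation ratio. Ibrahimi et al.~\cite{ibrahimi13} studied it with cut-offs, using the inequalities of Bernstein and Bennett.

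Laarhoven~\cite[Theorems~1 and~2]{laarhoven14} proved that informed log-likelihood decoders achieve capacity, by balancing two exponential Markov bounds. He then argued, from~\cite{oosterwijk13,ibrahimi13} and the central limit theorem, that the decoder for the interleaving attack with the arcsine encoder asymptotically achieves the uninformed simple capacity~\cite[Theorem~3]{laarhoven14}.

Our tools are known. The inequality in Section~\ref{sec:informed} is Chernoff's bound on the Bayes error~\cite{chernoff52}, \cite[Section~11.9]{cover06}. Lemma~\ref{lem:mean} is threshold decoding in the style of Shannon~\cite{shannon57}, and its bound for innocent users appears in~\cite{laarhoven14b}. Writing a coalition's correlation with its output as a derivative in $p$, and then integrating, is the idea of the fingerprinting lemmas of Steinke and Ullman~\cite{steinke15,steinke17}. Bias densities proportional to $1/(p(1-p))$, which is the shape of the tails of our encoder, are used in~\cite{peter23}. What we add is a choice of encoder, and a choice of decoder, for which this integration gives the sharp constant. We are not aware of an earlier counterexample to \cite[Theorem~3]{laarhoven14}.

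\subsection{Contributions and outline}

Section~\ref{sec:informed} proves the informed result \cite[Theorems~1 and~2]{laarhoven14} at full strength. The original proof is already short, so the saving is modest: a single line replaces the two tail estimates and their balancing.

Section~\ref{sec:universal} treats the uninformed result. We do not prove \cite[Theorem~3]{laarhoven14} as stated, because it is false (Theorem~\ref{thm:counter}). We prove its conclusion for exactly the same decoder with a slightly different encoder (Theorem~\ref{thm:encoder}), and for exactly the same encoder with a slightly different decoder (Theorem~\ref{thm:decoder}). These three proofs are independent of each other and use no earlier result on fingerprinting. Table~\ref{tab:overview} compares the outcomes.

\begin{table}[!t]
\renewcommand{\arraystretch}{1.3}
\caption{Code lengths against $\pmark$, for $n\to\infty$ and then large $c$.\label{tab:overview}}
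\centering
\begin{tabular}{llll}\toprule
Encoder & Decoder & $\ell/(c^2\ln n)$ & Theorem\\ \midrule
adjusted & interleaving & $2+O(c^{-1/2}\ln c)$ suffices & \ref{thm:encoder}\\
arcsine & adjusted & $2+O(c^{-1/6}\ln c)$ suffices & \ref{thm:decoder}\\
arcsine & interleaving & $2.02$ does not suffice & \ref{thm:counter}\\ \bottomrule
\end{tabular}
\end{table}

\section{Simple informed decoding}
\label{sec:informed}

\subsection{Simple log-likelihood decoders}

Fix a bias $p$, used in all positions, and any attack $\vec\theta$. The marking assumption is not needed, so noisy group testing is included. Let $f_0(x,y)$ be the law of a user's bit and the output in one position when the user is guilty ($H_0$), and $f_1(x,y)$ the law when the user is innocent ($H_1$). Then $f_1$ is the product of the marginals of $f_0$. Put
\[
g=\ln\frac{f_0}{f_1},\qquad M(t)=\sum_{x,y}f_0(x,y)^t f_1(x,y)^{1-t}.
\]
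We assume $I=I(X_1;Y|P=p)>0$, since otherwise the hypotheses are indistinguishable. Then $0<M(t)<1$ for $0<t<1$.

\subsection{Theoretical evaluation}

\begin{theorem}\label{thm:informed}
Let $p$ and $\vec\theta$ be known, with $I>0$. Let $\eps_1,\eps_2\in(0,1)$ satisfy $\gamma=\ln(1/\eps_2)/\ln(n/\eps_1)<1$, and set
\[
\ell^*=\frac{\sqrt\gamma(1+\sqrt\gamma-\gamma)}{-\ln M(1-\sqrt\gamma)}\ln\frac{n}{\eps_1},\qquad
\eta=(1-\gamma)\ln\frac{n}{\eps_1}.
\]
For every length $\ell\ge\ell^*$, the probability of accusing any innocent user is at most $\eps_1$, and each colluder escapes with probability at most $\eps_2$.
\end{theorem}

\begin{IEEEproof}
Let $Q_0=f_0^{\otimes\ell}$ and $Q_1=f_1^{\otimes\ell}$. User $j$ is accused exactly when $Q_0\ge e^\eta Q_1$ at $(\vec X_j,\vec Y)$. A minimum is at most a weighted geometric mean, so
\begin{multline*}
\pr(S_j<\eta|H_0)+e^\eta\,\pr(S_j\ge\eta|H_1)\\
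=\sum_{\vec x,\vec y}\min\{Q_0,e^\eta Q_1\}\le e^{\sqrt\gamma\eta}M(1-\sqrt\gamma)^\ell\le\eps_2.
\end{multline*}
As $e^{-\eta}\eps_2=\eps_1/n$, both claims follow.
\end{IEEEproof}

Replacing $\eps_2$ by $\eps_2/c$ (provided the new $\gamma$ is below $1$) and taking a union bound shows that \emph{all} colluders are caught with probability at least $1-\eps_2$. This proves \cite[Conjecture~1]{laarhoven14}. No independence between their scores is needed.

\subsection{Asymptotic code lengths}

\begin{theorem}\label{thm:length}
For fixed $p,\vec\theta,\eps_1,\eps_2$ with $I>0$, and $n\to\infty$, we have $\ell^*=[1+O(\sqrt\gamma)]\,(\ln n)/I$.
\end{theorem}

\begin{IEEEproof}
As in~\cite{laarhoven14}, we expand to first order. The function $M(1-t)=\E(e^{-tg}|H_0)$ is a finite sum of exponentials, with value $1$ and slope $-I$ at $t=0$. So $-\ln M(1-\sqrt\gamma)=I\sqrt\gamma+O(\gamma)$, while $\ln(n/\eps_1)=[1+O(\gamma)]\ln n$.
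\end{IEEEproof}

Choosing $p$ to maximize $I$ gives the informed simple capacity.

\section{Simple universal decoding}
\label{sec:universal}

\subsection{The interleaving decoder and its mean score}

From now on $c\ge2$. For the interleaving attack $\theta_z=z/c$, the log-likelihood score is
\begin{equation}\label{eq:g}
g(x,y,p)=\ln\Big(1+\frac hc\Big),\qquad h=\frac{(x-p)(y-p)}{p(1-p)}.
\end{equation}
Let $q$ be the probability that an innocent bit equals $y$, so that $q=p$ if $y=1$ and $q=1-p$ if $y=0$. Then $h=(1-q)/q$ if $x=y$, and $h=-1$ otherwise. For an innocent bit and fixed $y,p$,
\begin{equation}\label{eq:moments}
\E h=0,\qquad \E h^2=r:=(1-q)/q.
\end{equation}

Under the interleaving attack, $Y=1$ with probability $p$, so $r$ has mean $1$ for each $p$. The mutual information is then the innocent mean of $(1+t)\ln(1+t)$ at $t=h/c$. For $t\ge-1/c$ this function is at most $t+\frac{c}{2(c-1)}t^2$, by Taylor's theorem. Hence
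\begin{equation}\label{eq:converse}
C_c\le\frac1{2c(c-1)}.
\end{equation}

Call a score function \emph{normalized} if $\E e^{g}=1$ for an innocent bit, for all fixed $y$ and $p$. By~\eqref{eq:moments}, the score~\eqref{eq:g} is normalized. For such scores we only need to control a colluder's mean score per position, which we denote by $\mu(\vec\theta)$.

\begin{lemma}\label{lem:mean}
Fix $c$, an encoder, and a normalized score function for which each $g(x,y,P)$ has a finite second moment. Suppose $\mu(\vec\theta)\ge R>0$ on $\pmark$. Let $\eta=\ln(n/\eps_1)$ and $\ell=\lceil(\eta+\eta^{2/3})/R\rceil$. Then, uniformly on $\pmark$, some innocent user is accused with probability at most $\eps_1$, and some colluder escapes with probability $O(\eta^{-1/3})$. Moreover $R\le C_c$.
\end{lemma}

\begin{IEEEproof}
An innocent word is independent of $\vec Y$ given $\vec P$. So $\E e^{S_j}=1$, and Markov's inequality gives $\pr(S_j\ge\eta)\le\eps_1/n$. A colluder's score has mean at least $\eta+\eta^{2/3}$ and variance $O(\eta)$, so Chebyshev's inequality and a union bound give the second claim. Finally, Jensen's inequality gives
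$\mu(\vec\theta)-I(X_1;Y|P)=\E(\ln(e^gf_1/f_0)|H_0)\le0$.
\end{IEEEproof}

With $\eps_1=1/\ln n$, both errors vanish and $\ell\sim(\ln n)/R$. In view of~\eqref{eq:converse}, such a scheme asymptotically achieves the simple capacity as soon as
\begin{equation}\label{eq:goal}
\min_{\vec\theta\in\pmark}2c^2\mu(\vec\theta)\ge1-o(1)\qquad(c\to\infty).
\end{equation}
Proving~\eqref{eq:goal} also recovers $C_c\sim1/(2c^2)$.

\subsection{Adjusting the encoder}

We first keep the decoder~\eqref{eq:g}. Write $v=p(1-p)$ and $\delta=c^{-2}$, and consider the density
\begin{equation}\label{eq:f}
f(p)=\frac{F(p)}{Nv},\quad F(p)=\sqrt{v+1/c}\qquad(\delta\le p\le1-\delta),
\end{equation}
where $N$ is the normalizing constant. The arcsine encoder corresponds to $F=\sqrt v$ and $\delta=0$. Since $0\le F-\sqrt v\le c^{-1/2}$ and $\int_\delta^{1-\delta}dp/v\le4\ln c$, the two encoders are at total variation distance $O(c^{-1/2}\ln c)$. Also $N\ge\pi-4\arcsin(1/c)>2$ for $c\ge4$.

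\begin{theorem}\label{thm:encoder}
With the interleaving decoder~\eqref{eq:g} and the encoder~\eqref{eq:f}, for all $c\ge4$ and $\vec\theta\in\pmark$,
\[
2c^2\mu(\vec\theta)\ge1-15\,c^{-1/2}\ln c.
\]
This scheme therefore asymptotically achieves the simple capacity.
\end{theorem}

\begin{IEEEproof}
Fix an output symbol $y$ and use $q$ as the variable, which leaves $v$, $F$ and $f$ unchanged. Exactly $k$ colluders hold $y$ with probability $b_k=\binom ckq^k(1-q)^{c-k}$. By the marking assumption they can output $y$ only if $k\ge1$, and their scores then sum to
\[
T_k=k\Lambda+c\ln(1-1/c),
\]
where $\Lambda=\ln(1+1/\lambda)$ and $\lambda=(c-1)q$.

We have $(k-cq)b_k=vb_k'$. Integrating by parts over $[\delta,1-\delta]$ and dropping the positive boundary term at $1-\delta$ gives
\begin{equation}\label{eq:parts}
\int T_kb_kf\,dq\ge\int Hb_kf\,dq-\frac{(F\Lambda b_k)(\delta)}N,
\end{equation}
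where
\[
H=-v\Lambda'+(cq-vF'/F)\Lambda+c\ln(1-1/c).
\]
Note that $H$ does not depend on $k$.

Put $s=cv/(1+cv)$ and $\sigma=cq/(1+\lambda)$, so that $s\le\sigma$. Differentiation gives $-v\Lambda'=1-\sigma$ and $vF'/F=(\frac12-q)s$. Therefore
\[
H=\big[(cq-\tfrac s2)\Lambda-\sigma\big]+qs\Lambda+\big[1+c\ln(1-\tfrac1c)\big].
\]
By convexity, $\Lambda=\int_\lambda^{\lambda+1}dx/x\ge1/(\lambda+\frac12)$. The first bracket is thus nonnegative, because $cq-\frac s2\ge cq-\frac\sigma2=\sigma(\lambda+\frac12)$. Likewise $q\Lambda\ge\sigma/c\ge s/c$. The last bracket is at least $-\frac1{2(c-1)}$, by the logarithmic series. So
\[
H\ge\frac{s^2}c-\frac1{2(c-1)},
\]
and this bound is the same function of $p$ for both values of $y$.

Now sum~\eqref{eq:parts} over $y$ and $k\ge1$, weighting each term by the probability that the coalition outputs $y$ when $k$ members hold it. Since $\sum_{k\ge1}b_k(\delta)\le c\delta=1/c$ and $N>2$,
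\[
c\mu(\vec\theta)\ge\frac{\E s^2}c-\frac1{2(c-1)}-\frac{F(\delta)\Lambda(\delta)}c.
\]
Here $F(\delta)\Lambda(\delta)\le\sqrt{2/c}\cdot2\ln c\le3c^{-1/2}\ln c$. Also $(1-s)F=1/(cF)\le c^{-1/2}$, so
\[
1-\E s^2\le2\,\E(1-s)\le\frac2{N\sqrt c}\int_\delta^{1-\delta}\frac{dp}v\le\frac{4\ln c}{\sqrt c}.
\]
Altogether $2c^2\mu(\vec\theta)\ge1-\frac1{c-1}-14c^{-1/2}\ln c$, which implies the stated bound. The scores are bounded for fixed $c$, so Lemma~\ref{lem:mean} applies.
\end{IEEEproof}

\subsection{Adjusting the decoder, without cut-offs}

We now keep the arcsine encoder. It draws $p=\sin^2\phi$ with $\phi$ uniform on $(0,\frac\pi2)$. The standardized bit $u=(x-p)/\sqrt{p(1-p)}$ equals $\cot\phi$ for $x=1$ and $-\tan\phi$ for $x=0$. For $0<a\le1$ define
\begin{gather}
g_a(x,y,p)=\ln\Big(1+\frac{w_y(\phi)\,u}c\Big),\label{eq:ga}\\
w_0(\phi)=-a\tan(a\phi),\qquad w_1(\phi)=a\tan\big(a(\tfrac\pi2-\phi)\big).\nonumber
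\end{gather}
At $a=1$ this is exactly~\eqref{eq:g}. For $a<1$ the weights satisfy
\begin{equation}\label{eq:riccati}
-w_y'-w_y^2=a^2,\qquad |w_y|\le\tan\frac{a\pi}2\le\frac1{1-a}.
\end{equation}

\begin{theorem}\label{thm:decoder}
With the arcsine encoder and the decoder~\eqref{eq:ga} for $a=1-c^{-1/6}$, uniformly in $\vec\theta\in\pmark$,
\[
2c^2\mu(\vec\theta)\ge1-O(c^{-1/6}\ln c).
\]
This scheme therefore asymptotically achieves the simple capacity.
\end{theorem}

\begin{IEEEproof}
The score is normalized because $\E u=0$. From $|w_0|\le\tan\phi$ and $w_1\le\cot\phi$ we get $-1\le w_yu\le1/v$, so the score has finite second moments.

Let $u_1,\dots,u_c$ be the colluders' standardized bits, and put $U=\sum u_j$ and $V=\frac1{c-1}\sum u_j^2$. For $t\ge-1/c$ we have $t-\ln(1+t)=\int_0^t\frac{x\,dx}{1+x}\le\frac c{2(c-1)}t^2$. Summing over the colluders gives
\begin{equation}\label{eq:quad}
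2c^2\mu(\vec\theta)\ge\E(2w_YU-w_Y^2)-\frac{\E|V-1|}{(1-a)^2}.
\end{equation}

Let $b_z=\binom czp^z(1-p)^{c-z}$. When $Z=z$ we have $db_z/d\phi=2Ub_z$. For every pair $(z,y)$ allowed by the marking assumption, $w_yb_z$ vanishes at both endpoints. Indeed, $b_z(0)\neq0$ forces $z=y=0$, and $w_0(0)=0$; the other endpoint is symmetric. Integration by parts and~\eqref{eq:riccati} therefore give, for every attack,
\[
\E(2w_YU-w_Y^2)=\E(-w_Y'-w_Y^2)=a^2.
\]

Given $\phi$, the $u_j^2$ are independent and nonnegative, with mean $1$ and variance at most $4/\sin^22\phi$. Their average thus has mean absolute deviation at most $\min\{2,2/(\sqrt c\sin2\phi)\}$. Using $\sin(\pi x/2)\ge x$ on $[0,1]$, we obtain
\[
\E|V-1|\le\frac1{c-1}+\int_0^1\min\Big\{2,\frac2{x\sqrt c}\Big\}dx=O\Big(\frac{\ln c}{\sqrt c}\Big).
\]
Substitute both results into~\eqref{eq:quad} and apply Lemma~\ref{lem:mean}.
\end{IEEEproof}

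\subsection{An adjustment is necessary}

The proofs above are complete without this subsection. Its purpose is to refute \cite[Theorem~3]{laarhoven14}.

\begin{theorem}\label{thm:counter}
Use the decoder~\eqref{eq:g} with the arcsine encoder. For every sufficiently large fixed $c$ there is an attack in $\pmark$ with the following property. If $n,\ell\to\infty$ with $\ell\le2.02\,c^2\ln n$, then with probability tending to $1$ some innocent user has a higher score than every colluder.
\end{theorem}

No threshold can then succeed, even one chosen after seeing the output. Standardizing the total scores, as proposed in~\cite{laarhoven14}, preserves their order and does not help.

\begin{IEEEproof}
\emph{Constants.} Let $\xi$ have the Gamma density proportional to $\sqrt x\,e^{-x}$, and put
\[
A=\E\ln(1+1/\xi),\qquad B=\E[\xi\ln(1+1/\xi)]\in(0,1).
\]
We have $\E\xi=\frac32$ and $\E\ln\xi=\Gamma'(\frac32)/\Gamma(\frac32)=0.0364\ldots$, so Jensen's inequality gives $A\le\ln\frac52-0.0364<0.88$. As $A,B<1$, we also have $A+B-1\le AB$. Set $\alpha=0.9$ and $\tau=0.101/B$.

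\emph{The attack.} The colluders run the interleaving attack. Whenever $Z=1$ and the output is $0$, they toss a biased coin to decide whether to \emph{flip} the output to $1$. The coin is chosen so that a position is flipped with overall probability $\tau/c$. This is possible for large $c$, since
\[
\pr(Z=1)=\frac c\pi\int_0^1p^{1/2}(1-p)^{c-3/2}dp=\Theta(c^{-1/2}).
\]
Only $\theta_1$ changes, so the attack lies in $\pmark$. Given a flip, $P$ has the $\mathrm{Beta}(\frac32,c-\frac12)$ distribution.

\emph{A tilted word.} Let $\mathcal F$ consist of the biases, the colluders' words, the flips and the output. Given $\mathcal F$, draw a word $\tilde{\vec X}$ with independent bits. In position $i$ its law is the innocent law multiplied by $1+\alpha_ih/c$, where $\alpha_i=1$ if the position was flipped and $\alpha_i=\alpha$ otherwise. Let $m$ be its mean score per position, and let $D$ be its mean of $\ln(1+\alpha_ih/c)$. We claim that, as $c\to\infty$,
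\begin{equation}\label{eq:limits}
\begin{aligned}
c^2\mu&\to\tfrac12+\tau(A-1),\\
c^2m&\to\alpha-\tfrac12+\tau(A+B-1),\\
c^2D&\to\tfrac12\alpha^2+\tau(A+B-1).
\end{aligned}
\end{equation}

First suppose there are no flips. Given $y$ and $p$, the three means are the innocent expectations
\[
K=\E\big[(1+\beta h/c)\ln(1+\beta'h/c)\big]
\]
for $(\beta,\beta')=(1,1)$, $(\alpha,1)$ and $(\alpha,\alpha)$ respectively. By~\eqref{eq:moments}, $c^2K\to(\beta\beta'-\frac12\beta'^2)r$. Moreover $c^2|K|\le3r$, because $|\ln(1+t)-t|\le t^2$ and $|\ln(1+t)|\le2|t|$ for $t\ge-\frac12$. Under interleaving the law of $(Y,P)$ does not depend on $c$, and $\E r=1$. Dominated convergence gives the terms of~\eqref{eq:limits} that do not involve $\tau$.

A flip removes a contribution with $y=0$. Given a flip, this has mean $O(c^{-2})$ in all three cases. To see this, use $\E(\frac P{1-P}|Z=1)=\frac3{2c-3}$, together with $c^2|K|\le3r$ for $m$ and $D$, and with the average colluder score $\frac1c\ln(1-\frac1c)+\frac{c-1}c\ln(1+\frac rc)$ for $\mu$.

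The flip then inserts a contribution with $y=1$. Writing $L=\ln(1+\frac{1-P}{cP})$, this contribution is $1/c$ times
\begin{align*}
&L+(c-1)\ln(1-\tfrac1c)&&\text{for }\mu,\\
&(cP+1-P)L+(1-P)(c-1)\ln(1-\tfrac1c)&&\text{for }m,D.
\end{align*}
Both expressions are at most $2+1/(cP)$ in absolute value. Given a flip, the density of $cP$ converges pointwise to that of $\xi$, and it is $O(\sqrt x\,e^{-x/2})$ uniformly in $c\ge3$. By dominated convergence their means tend to $A-1$ and $A+B-1$. Multiplying by the flip probability $\tau/c$ proves~\eqref{eq:limits}.

\emph{Conclusion.} By~\eqref{eq:limits}, $c^2(m-\mu)\to\alpha-1+\tau B=0.001$, and $\lim c^2D\le0.405+0.101A<0.494$. Fix any $c$ large enough that $m>\mu$ and $D<D':=0.494/c^2$.

By the law of large numbers, all colluders score below $\ell(m+\mu)/2$ with probability tending to $1$. Given $\mathcal F$, let $\mathcal W$ be the set of words that score above $\ell(m+\mu)/2$ and whose tilted probability is at most $e^{\ell D'}$ times their innocent probability. The law of large numbers also gives $\pr(\tilde{\vec X}\in\mathcal W)\to1$. So with probability tending to $1$, we have $\pr(\tilde{\vec X}\in\mathcal W|\mathcal F)\ge\frac12$.

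For such $\mathcal F$, each innocent word lies in $\mathcal W$ with probability at least $\frac12e^{-\ell D'}\ge\frac12n^{-0.998}$. The $n-c$ innocent words are independent given $\mathcal F$, so with probability tending to $1$ one of them lies in $\mathcal W$.
\end{IEEEproof}

\section{Discussion}

\subsection{Simple informed decoding}

The two error bounds in~\cite{laarhoven14} are the two terms of a single weighted Bayes error. This explains why the same value $M(1-\sqrt\gamma)$ governs both, and why the threshold is $\ln(n\eps_2/\eps_1)$.

\subsection{Simple universal decoding}

For a normalized score, Markov's inequality protects innocent users against every attack. What remains is a mean, which is linear in $\vec\theta$, and integration by parts bounds it for all attacks at once. One never has to find the worst attack or approximate a score distribution.

The argument for \cite[Theorem~3]{laarhoven14} neglects biases near $0$ and $1$ on the grounds that their contribution to the moments tends to zero. However, that contribution must be compared with a mean of order $c^{-2}$. In Theorem~\ref{thm:counter}, a fraction $O(1/c)$ of the positions, with biases of order $1/c$, already changes this mean by a constant factor. The proof of the joint universal result \cite[Theorem~7]{laarhoven14} relies on the refuted statement, and we make no claim about that result.

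\section{Open problems}

\subsection{The unadjusted scheme}

We did not optimize the constant $2.02$. The exact constant for the interleaving decoder with arcsine biases remains to be found.

\subsection{Small coalitions}

The bounds in Theorems~\ref{thm:encoder} and~\ref{thm:decoder} are useful only for very large $c$. Inequality~\eqref{eq:parts} holds for any smooth positive $F$ that is symmetric about $\frac12$, so optimizing $F$ and $\delta$ may give good provable code lengths for coalitions of practical size.

\begin{thebibliography}{99}

\bibitem{amiri09}
E.~Amiri and G.~Tardos, ``High Rate Fingerprinting Codes and the Fingerprinting Capacity,'' \emph{SODA}, pp.~336--345, 2009.

\bibitem{chernoff52}
H.~Chernoff, ``A Measure of Asymptotic Efficiency for Tests of a Hypothesis Based on the Sum of Observations,'' \emph{Ann. Math. Statist.}, vol.~23, no.~4, pp.~493--507, 1952.

\bibitem{cover06}
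T.~M.~Cover and J.~A.~Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.

\bibitem{huang12}
Y.-W.~Huang and P.~Moulin, ``On the Saddle-Point Solution and the Large-Coalition Asymptotics of Fingerprinting Games,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~7, no.~1, pp.~160--175, 2012.

\bibitem{ibrahimi13}
S.~Ibrahimi, B.~\v{S}kori\'c, and J.-J.~Oosterwijk, ``Riding the Saddle Point: Asymptotics of the Capacity-Achieving Simple Decoder for Bias-Based Traitor Tracing,'' Cryptology ePrint Archive, 2013/809.

\bibitem{laarhoven14}
T.~Laarhoven, ``Asymptotics of Fingerprinting and Group Testing: Capacity-Achieving Log-Likelihood Decoders,'' arXiv:1404.2825. Statements and numbering refer to the version of April 2014.

\bibitem{laarhoven14b}
T.~Laarhoven, ``Capacities and Capacity-Achieving Decoders for Various Fingerprinting Games,'' \emph{IH\&MMSec}, 2014, arXiv:1401.5688.

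\bibitem{moulin08}
P.~Moulin, ``Universal Fingerprinting: Capacity and Random-Coding Exponents,'' arXiv:0801.3837, 2008.

\bibitem{oosterwijk13}
J.-J.~Oosterwijk, B.~\v{S}kori\'c, and J.~Doumen, ``A Capacity-Achieving Simple Decoder for Bias-Based Traitor Tracing Schemes,'' Cryptology ePrint Archive, 2013/389.

\bibitem{peter23}
N.~Peter, E.~Tsfadia, and J.~Ullman, ``Smooth Lower Bounds for Differentially Private Algorithms via Padding-and-Permuting Fingerprinting Codes,'' arXiv:2307.07604, 2023.

\bibitem{shannon57}
C.~E.~Shannon, ``Certain Results in Coding Theory for Noisy Channels,'' \emph{Information and Control}, vol.~1, no.~1, pp.~6--25, 1957.

\bibitem{steinke15}
T.~Steinke and J.~Ullman, ``Interactive Fingerprinting Codes and the Hardness of Preventing False Discovery,'' \emph{COLT}, 2015, arXiv:1410.1228.

\bibitem{steinke17}
T.~Steinke and J.~Ullman, ``Tight Lower Bounds for Differentially Private Selection,'' \emph{FOCS}, 2017, arXiv:1704.03024.

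\bibitem{tardos03}
G.~Tardos, ``Optimal Probabilistic Fingerprint Codes,'' \emph{STOC}, pp.~116--125, 2003.

\end{thebibliography}
\end{document}
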